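\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\mathrm{O}(p)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf Sampling from Harish-Chandra--Itzykson--Zuber Densities over the
Orthogonal Group via a Barrier-Weighted Givens Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
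For a real symmetric $p\times p$ matrix $M$ and weights $\lambda_1>\dots>\lambda_p$, the orthogonal Harish-Chandra--Itzykson--Zuber (HCIZ) distribution gives an orthonormal basis $q_1,\dots,q_p$ a density proportional to $\exp(\sum_i\lambda_i q_i^\top Mq_i)$.
It arises in Bayesian inference and in differentially private low-rank approximation.
Its complex analogue reduces to a log-linear density on a polytope, but in the real case the same reduction gives a log-\emph{convex} density.
We prove that the real distribution satisfies a Poincar\'e inequality with a sharp constant that does not depend on $M$.
This holds for all $\lambda$ in an explicit open cone, which contains the equally spaced weights and the zeros of the classical orthogonal polynomials.
For equally spaced weights and every $M$, a walk by random Givens rotations therefore has relaxation time $O(p^2)$.
It samples from a cold start in $\tilde O(p^4)$ arithmetic operations, with polylogarithmic dependence on the size of $M$ and on the error, and it yields a fully polynomial randomized approximation scheme for the HCIZ integral.
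The proof rests on an identity for three rotations in which every explicit occurrence of $M$ cancels.
Weights outside the cone are not covered.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

We study the following sampling problem.
The input is a real symmetric $p\times p$ matrix $M$, where $p\ge2$, and a vector of weights $\lambda\in\R^p$.
The output should be an orthogonal matrix $Q=(q_1,\dots,q_p)$ with law
\begin{equation}\label{eq_target}
\mathrm{d}\pi_M(Q)=\frac{e^{E(Q)}}{Z}\dd\mu(Q),\qquad
E(Q):=\sum_{i=1}^p\lambda_i\,q_i^\top Mq_i,\qquad Z:=\int e^{E}\dd\mu,
\end{equation}
where $\mu$ is the Haar probability measure on $\Op$.
The number $Z$ is the orthogonal Harish-Chandra--Itzykson--Zuber (HCIZ) integral.

The score $E$ is Brockett's objective \cite{Bro91}.
For distinct weights, its maximizers are the sorted eigenbases of $M$.
In statistics, $\pi_M$ is the matrix Bingham distribution \cite{Chi03,Hof09}.
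It is the posterior law of the eigenvectors of a symmetric matrix with known spectrum that is observed in Gaussian noise.
In differential privacy, it is the exponential mechanism \cite{MT07} for principal component analysis \cite{CSS13,KT13}.
There the two inputs have different roles: the designer of the mechanism chooses $\lambda$, while $M$ comes from the data and is arbitrary.

The version of \eqref{eq_target} over the \emph{unitary} group is well understood.
Leake, McSwiggen and Vishnoi \cite{LMV21} reduce it to sampling a log-linear density on the Gelfand--Tsetlin polytope, which has dimension about $p^2/2$.
This reduction is one of the applications of the soft-threshold Dikin walk of Mangoubi and Vishnoi \cite{MV22a}.
They implement the complex rank-$k$ mechanism in $\tilde O(p^{9+2\omega}\sigma_1)$ arithmetic operations, where $\sigma_1=\|M\|_2$ and $\omega$ is the exponent of matrix multiplication.
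They also ask for walks whose mixing does not degrade polynomially with the scale of the log-density.
Faster samplers for polytopes have appeared since then; see, for example, \cite{CK26,GSTY26}.

Data matrices are usually real, and \cite{LMV21} record the orthogonal case as an open problem, referring to \cite[Section 2.5.2]{Chi03}.
Progress on log-concave sampling does not directly help, because the real density on the Gelfand--Tsetlin polytope is log-convex (Proposition \ref{prop_GT}).
Efficient samplers are known when only one weight is nonzero \cite{GLLR21,Pow26}.
Arguments based on positive curvature \cite{BE85,Geo26} apply when $M$ is small enough.
For the integral, there are series expansions \cite{KE06}, and there is a large-$p$ limit of $p^{-2}\log Z$ \cite{GZ02} that can be computed numerically \cite{MM26}.
Neither is known to approximate $Z$ within a constant factor in polynomial time.
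To our knowledge, no polynomial-time sampler valid for all $M$ was known for any family of weights with $p$ distinct entries.

\section{Our results}

We give such a sampler for a full-dimensional cone of weights.
The algorithm repeatedly picks two columns of $Q$ and resamples their angle within the plane they span.
The cone, and the probability of picking each pair, are determined by the log-barrier of the set of decreasing vectors.
Throughout, $\lambda_{ij}:=\lambda_i-\lambda_j$.

\begin{definition}[Central weights]\label{def_central}
Let $\mathcal C:=\{\lambda\in\R^p:\lambda_1>\dots>\lambda_p\}$, with log-barrier $\varphi(\lambda):=-\sum_{i<j}\log\lambda_{ij}$.
Put $v:=-\nabla\varphi(\lambda)$, so that $v_i=\sum_{k\ne i}1/\lambda_{ik}$.
We call $\lambda\in\mathcal C$ \emph{central} if $v\in\mathcal C$.
In that case we set, for $i<j$,
\[
\kappa_{ij}:=\lambda_{ij}(v_i-v_j),\qquad
w_{ij}:=\max\Big(1,\frac{2}{\kappa_{ij}}\Big),\qquad
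W:=\sum_{i<j}w_{ij}.
\]
\end{definition}

\noindent
The numbers $\kappa_{ij}$, $w_{ij}$ and $W$ are unchanged when $\lambda$ is shifted or multiplied by a positive number.
Equally spaced weights are central and have $W\le2p^2$.
Lemma \ref{lemma_central} proves this and gives further examples.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\tilde O$ hides logarithmic factors.
Arithmetic is exact.
An elementary function, or a draw from a uniform, Gaussian or von Mises distribution in one variable, counts as one operation.
(A von Mises draw takes $O(1)$ expected time at every concentration \cite{BF79}.)
A singular value decomposition counts as $O(p^3)$ operations.

\begin{theorem}[Sampling from the orthogonal HCIZ distribution]\label{thm_main}
Let $\lambda$ be central, let $M$ be any real symmetric matrix, and let $0<\delta<1$.
Given a number $B\ge\max(2,\lambda_{1p}\|M\|_*)$, Algorithm \ref{alg_Givens} returns an orthogonal matrix whose law is within total variation distance $\delta$ of $\pi_M$.
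It makes $O(W^{3/2}\log^2(WB/\delta))$ steps, each of $O(p)$ arithmetic operations.
For equally spaced weights, the total is $O(p^4\log^2(pB/\delta))$ operations.
\end{theorem}

\noindent
Nothing is assumed about the rank, the eigenvalue gaps or the size of $M$.
The theorem follows from two inequalities whose constants do not involve $M$.

To state them, let $QG_{ij}(t)$ be the matrix obtained from $Q$ by the Givens rotation
\[
(q_i,q_j)\mapsto(q_i\cos t+q_j\sin t,\ -q_i\sin t+q_j\cos t).
\]
Let $R_{ij}h(Q):=\frac{\mathrm d}{\mathrm dt}h(QG_{ij}(t))|_{t=0}$.
Let $\Pi_{ij}$ be conditional expectation under $\pi_M$ given the circle $\{QG_{ij}(t):t\in\R\}$.
A function on $\Op$ is \emph{even} if it is unchanged when any one column changes sign; the score $E$ is even.
Unless we say otherwise, $\E$, $\Var$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi_M$ and $L^2(\pi_M)$.

\begin{theorem}[Variance bounds independent of the data]\label{thm_Poincare}
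Let $\lambda$ be central and let $M$ be any real symmetric matrix.
Every smooth even function $h$ satisfies
\begin{align}
\Var(h)&\le\sum_{i<j}\frac{1}{2\kappa_{ij}}\,\|R_{ij}h\|^2,\label{eq_Poincare}\\
\Var(h)&\le\sum_{i<j}w_{ij}\,\|h-\Pi_{ij}h\|^2.\label{eq_tensor}
\end{align}
For every central $\lambda$, equality holds in \eqref{eq_Poincare} for $M=0$ and some nonconstant $h$.
\end{theorem}

\noindent
Inequality \eqref{eq_Poincare} says that the Langevin diffusion with rates $1/(2\kappa_{ij})$ is never slower, on even functions, than it is for the Haar measure.
Inequality \eqref{eq_tensor} says that the walk has relaxation time at most $W$ on even functions.
These are the only functions that matter, since the walk starts from the Haar measure.

The map $Q\mapsto Q^\top$ exchanges the roles of $\lambda$ and of the spectrum of $M$.
So for sampling and integration it is enough that \emph{one} of the two spectra is central.
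We do not settle the case in which neither is; see Section \ref{sec_extension}.
Section \ref{sec_overview} outlines the proofs, and Section \ref{sec_proof} gives them in full.

\paragraph{Detailed comparison to earlier work.}
Resampling a pair of columns is the Gibbs update of Hoff \cite{Hof09}, and for $M=0$ it is the step of Kac's walk.
Our contribution is the choice of pair probabilities and the analysis.
Bounding a spectral gap by expanding the square of a generator over triples of indices is the method of Caputo \cite{Cap08}; see also \cite{Kna88}.
The duality argument that finishes the proof goes back to H\"ormander \cite{Hor65}.
Geometrically, $v$ is the mean curvature vector, up to sign, of the set of symmetric matrices with spectrum $\lambda$.
Thus \eqref{eq_Poincare} resembles the inequalities of Kolesnikov and Milman \cite{KM18} for convex hypersurfaces, although here the codimension is $p$.
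The new ingredient is the identity of Lemma \ref{lemma_triple}.

\paragraph{Computing the integral.}
The annealing schedule of Algorithm \ref{alg_Givens} also estimates $Z$.

\begin{corollary}[Approximating the HCIZ integral]\label{cor_integral}
In the setting of Theorem \ref{thm_main}, let $0<\eps\le1$.
There is an algorithm that returns $\hat Z$ with $|\hat Z/Z-1|\le\eps$ with probability at least $3/4$.
It makes $W^{5/2}\eps^{-2}\,\mathrm{polylog}(WB/\eps)$ steps of the walk.
\end{corollary}

\paragraph{Infinity-distance sampling.}
Pure differential privacy calls for control of
$\mathrm d_\infty(\nu,\pi_M):=\operatorname{ess\,sup}|\log(\mathrm d\nu/\mathrm d\pi_M)|$.
We obtain it by running the walk longer and perturbing its output slightly, an idea of \cite{MV22b}.

\begin{corollary}[Sampling in the infinity-distance]\label{cor_infinity}
In the setting of Theorem \ref{thm_main}, let $0<\eps\le1$.
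One can sample from a law $\nu$ with $\mathrm d_\infty(\nu,\pi_M)\le\eps$ in
$O\big(pW(B+p^2\log(pB/\eps))\big)$ arithmetic operations.
\end{corollary}

\paragraph{Differentially private low-rank approximation.}
Let $x_1,\dots,x_n\in\R^p$ have Euclidean norm at most $1$, and let $M=\sum_lx_lx_l^\top$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_p$.
A mechanism is $\eps$-differentially private if replacing one $x_l$ moves its output law by at most $\eps$ in $\mathrm d_\infty$.
The usual rank-$k$ mechanism has repeated weights, which are not central.
However, one sample with equally spaced weights serves all ranks at once.

\begin{corollary}[A private real eigenbasis]\label{cor_DP}
For $0<\eps\le1$, there is an $\eps$-differentially private algorithm that returns $Q\in\Op$ such that, for every $k\le p$,
\[
\E\Big[\sum_{i\le k}q_i^\top Mq_i\Big]\ \ge\ \sum_{i\le k}\sigma_i-O\Big(\frac{pk\log p}{\eps}\Big),
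\]
where the expectation is over the algorithm's randomness.
It takes $O(p^3\eps n+p^5\log(pn/\eps))$ arithmetic operations.
\end{corollary}

\noindent
Up to logarithmic factors, this is the error that \cite{LMV21} obtain with a complex projection of one fixed rank.
Given a bound on $\sigma_1$, the cost can also be written as $\tilde O(p^5+p^4\eps\sigma_1)$, against $\tilde O(p^{9+2\omega}\sigma_1)$ in \cite{MV22a}.
Pure privacy can also be reached by adding noise to $M$ \cite{Cov26}.
The point of the corollary is a fast real exponential mechanism, and we do not claim a new error rate.
The three corollaries are proved in Appendix \ref{app_corollaries}.

\section{Overview of the proof of Theorem \ref{thm_main}}\label{sec_overview}

\paragraph{Why curvature bounds fail.}
Let $L_{ij}:=R_{ij}^2+(R_{ij}E)R_{ij}$ be the Langevin generator along one rotation.
To bound the spectral gap of a weighted sum $\cL$ of these operators, it suffices to bound $\|\cL f\|^2$ from below.
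The expansion of this square contains the Hessian of $E$.
That Hessian has eigenvalues of both signs and grows linearly with $M$.
A pointwise bound on it is therefore useful only for small $M$.

\paragraph{Removing the data from the cross terms.}
The cross terms $\langle L_{ij}f,L_{kl}f\rangle$ involve only mixed second derivatives of $E$.
These vanish when the two pairs are disjoint.
When the pairs share an index, the mixed derivative is a \emph{constant multiple of a first derivative}:
\[
R_{jk}R_{ki}E=\frac{\lambda_{ik}}{\lambda_{ij}}\,R_{ij}E.
\]
Under $\pi_M$, a factor $R_{ij}E$ can be removed by integrating by parts.
What remains is a quadratic form in derivatives of $f$ whose coefficients depend only on $\lambda$.
For $\cL=\sum_{i<j}\lambda_{ij}^{-2}L_{ij}$, completing squares in this form gives
\begin{equation}\label{eq_Bochner}
\|\cL f\|^2\ \ge\ \sum_{i<j}\lambda_{ij}^{-4}\Big(\|L_{ij}f\|^2-4\|R_{ij}f\|^2+2\kappa_{ij}\|R_{ij}f\|^2\Big).
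\end{equation}

\paragraph{Bounding the diagonal terms.}
Each $L_{ij}$ acts on circles that carry von Mises distributions.
The spectral gap of a von Mises distribution is at least that of the uniform distribution.
For even $f$, this gives $\|L_{ij}f\|^2\ge4\|R_{ij}f\|^2$, which is exactly what is needed to absorb the negative term in \eqref{eq_Bochner}.
The remaining coefficients $\kappa_{ij}$ are all positive precisely when $\lambda$ is central.

\paragraph{Bounding the number of steps.}
Inequality \eqref{eq_Bochner} controls $\|L_{ij}f\|$ as well as $\|R_{ij}f\|$.
By duality, the first of these gives \eqref{eq_tensor}, so no diffusion has to be discretized and no step size depends on $M$.
Applied to $h=E$, \eqref{eq_tensor} gives $\Var(E)\le4W$ at every temperature.
Hence $O(\sqrt W\log B)$ annealing phases lead from the Haar measure to $\pi_M$, as in \cite{LV06}.
Each phase takes $\tilde O(W)$ steps.

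\section{Extension to general weights?}\label{sec_extension}

The following lemma describes the weights that our results cover.
Its second part explains their name: they are the points of the central paths in $\mathcal C$ for linear objectives that lie in $\mathcal C$.

\begin{lemma}\label{lemma_central}
The central weights form an open cone. Moreover:
\begin{enumerate}
\item Equally spaced weights are central, with $\kappa_{ij}\ge4(j-i)^2/p$ and $W\le2p^2$.
\item For each $c\in\mathcal C$ with $\sum_ic_i=0$, the function $c^\top\lambda+\varphi(\lambda)$ has a minimizer in $\mathcal C$, unique up to a common shift. These minimizers are exactly the central weights.
\item If $V$ is differentiable and strictly convex, every critical point of $\sum_iV(\lambda_i)+\varphi(\lambda)$ in $\mathcal C$ is central.
\end{enumerate}
\end{lemma}

\noindent
By Stieltjes' electrostatic description \cite[Section 6.7]{Sze75}, the third part covers the zeros of the Hermite, Laguerre and Jacobi polynomials.

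Centrality is a real restriction.
It excludes repeated weights, and it fails for $\lambda=(3,0,-1)$, where $v_1=7/12<2/3=v_2$.
Inequality \eqref{eq_Bochner} holds for all distinct weights, but its right-hand side need not be positive outside the cone.
We know of no slowly mixing example there, and we leave open whether $\pi_M$ can be sampled in polynomial time for all pairs $(\lambda,M)$.

One might try the polytope reduction of \cite{LMV21} instead.
Suppose that $M$ has distinct eigenvalues, and let $x^{(k)}\in\R^k$ list the eigenvalues of the leading $k\times k$ block of $Q^*MQ$.
Consecutive lists interlace, so $(x^{(1)},\dots,x^{(p-1)})$ lies in the Gelfand--Tsetlin polytope, and $E$ is an affine function of it.
With $\Delta(x):=\prod_{i<j}|x_i-x_j|$, put
\[
\Phi:=\sum_{k=1}^{p-1}\log\frac{\Delta(x^{(k+1)})\,\Delta(x^{(k)})}{\prod_{i,j}|x^{(k+1)}_i-x^{(k)}_j|}.
\]
Let $\beta=1,2,4$ for the orthogonal, unitary and compact symplectic groups.
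The image of the Haar measure has density proportional to $e^{(1-\beta/2)\Phi}$ \cite{Ner03}.

\begin{proposition}\label{prop_GT}
The function $\Phi$ is convex on the interior of the Gelfand--Tsetlin polytope.
Hence, for all weights, the image of the HCIZ distribution is log-convex for $\beta=1$, log-linear for $\beta=2$ and log-concave for $\beta=4$.
\end{proposition}

\noindent
Thus the quaternionic problem belongs to log-concave sampling for all weights, while the real problem needs other tools.
Both statements of this section are proved in Appendix \ref{app_extension}.

\section{Algorithm}

\begin{algorithm}[H]
\caption{Barrier-weighted Givens walk}\label{alg_Givens}
\KwIn{Central weights $\lambda$; a real symmetric matrix $M$; a schedule $0=s_0<s_1<\dots<s_K=1$; a number of steps $T$.}
\KwOut{A matrix $Q\in\Op$.}
Compute the numbers $w_{ij}$ and $W$ of Definition \ref{def_central}\;
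Draw $Q$ from the Haar measure and set $X\leftarrow Q^\top MQ$\;
\For{$l=1,\dots,K$}{
\For{$m=1,\dots,T$}{
Pick a pair $i<j$ with probability $w_{ij}/W$\;
Draw $t\in[0,2\pi)$ with density proportional to
$\exp\big(s_l\lambda_{ij}\big[\tfrac12(X_{ii}-X_{jj})\cos2t+X_{ij}\sin2t\big]\big)$\;
Set $Q\leftarrow QG_{ij}(t)$ and $X\leftarrow G_{ij}(t)^\top XG_{ij}(t)$\;
}
}
Return $Q$\;
\end{algorithm}

\medskip\noindent
For Theorem \ref{thm_main}, the parameters are
\begin{equation}\label{eq_parameters}
\gamma=\frac1{4\sqrt W},\qquad
K=1+\Big\lceil\frac{\log B}{\log(1+\gamma)}\Big\rceil,\qquad
T=\Big\lceil W\log\frac K\delta\Big\rceil,
\end{equation}
and $s_l=\min(1,(1+\gamma)^{l-1}/B)$ for $1\le l\le K$.

\section{Proofs of Theorems \ref{thm_main} and \ref{thm_Poincare}}\label{sec_proof}

Write $X:=Q^\top MQ$, so that $E=\sum_i\lambda_iX_{ii}$.
The derivation $R_{ij}$ sends $q_i$ to $q_j$, sends $q_j$ to $-q_i$, and annihilates the other columns.
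Therefore $R_{ji}=-R_{ij}$ and
\begin{equation}\label{eq_gradient}
R_{ij}E=2\lambda_{ij}X_{ij}.
\end{equation}
Let $D_{ij}g:=R_{ij}g+(R_{ij}E)g$, so that $L_{ij}=D_{ij}R_{ij}=L_{ji}$.
Since rotations preserve $\mu$, smooth functions $f,g$ satisfy
\begin{equation}\label{eq_parts}
\langle f,D_{ij}g\rangle=-\langle R_{ij}f,g\rangle,
\qquad\text{and in particular}\qquad
\E[(R_{ij}E)g]=-\E[R_{ij}g].
\end{equation}

\subsection{Bounding the cost of a step}

\begin{lemma}\label{lemma_cost}
A step in phase $l$ of Algorithm \ref{alg_Givens} has transition operator $\sum_{i<j}(w_{ij}/W)\Pi_{ij}$, where the conditional expectations refer to $\pi_{s_lM}$.
After $O(p^3)$ operations of preprocessing, each step takes $O(p)$ operations.
\end{lemma}

\begin{proof}
Expanding the two rotated columns gives
\begin{equation}\label{eq_circle}
E(QG_{ij}(t))=\mathrm{const}+\lambda_{ij}\big[\tfrac12(X_{ii}-X_{jj})\cos2t+X_{ij}\sin2t\big].
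\end{equation}
The Haar measure is uniform in $t$ on each circle, so the algorithm draws $t$ from the conditional law.
By \eqref{eq_circle}, the angle $2t$ has a von Mises distribution.
A rotation changes two columns of $Q$, and two rows and two columns of $X$.
The pair is found by binary search in a precomputed table.
The initial $Q$ is obtained by applying Gram--Schmidt to a Gaussian matrix.
\end{proof}

\subsection{Bounding the spectral gap on one circle}

For $r\in\R$, let $\nu_r$ be the probability measure on $\R/2\pi\mathbb Z$ with density proportional to $e^{r\cos\phi}$.
Let $A_rg:=e^{-r\cos\phi}(e^{r\cos\phi}g')'$.

\begin{lemma}\label{lemma_circle}
For every $r$ and every smooth $2\pi$-periodic $g$,
\[
\int(A_rg)^2\dd\nu_r\ge\int(g')^2\dd\nu_r.
\]
Moreover, $\Var_{\nu_r}(r\cos\phi)\le4$.
\end{lemma}

\begin{proof}
The operator $-A_r$ is nonnegative and has an orthonormal basis of smooth eigenfunctions in $L^2(\nu_r)$.
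For the first claim, it suffices to show that each nonzero eigenvalue $\theta$ is at least $1$.
As $A_r$ commutes with the reflection $\phi\mapsto-\phi$, we may take the eigenfunction $g$ to be symmetric or antisymmetric.

Suppose that $g$ is antisymmetric.
Then it vanishes at $0$ and $\pi$, so $g=y\sin\phi\;e^{-(r/2)\cos\phi}$ with $y$ smooth and periodic.
We have $g'e^{(r/2)\cos\phi}=(y\sin\phi)'+\frac r2y\sin^2\phi$.
Integration by parts over a period gives
\[
\int\big((y\sin\phi)'\big)^2=\int(y'^2+y^2)\sin^2\phi,\qquad
\int(y\sin\phi)'\,y\sin^2\phi=\frac13\int yy'\sin^3\phi.
\]
Consequently
\[
\int(g'^2-g^2)e^{r\cos\phi}
=\int\sin^2\phi\,\Big[\Big(y'+\frac r6y\sin\phi\Big)^2+\frac{2r^2}{9}y^2\sin^2\phi\Big]\ge0,
\]
and so $\theta\ge1$.

Suppose that $g$ is symmetric.
Then $\tilde g:=e^{r\cos\phi}g'$ is antisymmetric and nonzero.
It satisfies $\tilde g'=-\theta e^{r\cos\phi}g$, and hence $A_{-r}\tilde g=-\theta\tilde g$.
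The previous case, with $-r$ in place of $r$, gives $\theta\ge1$.

For the second claim we may assume that $r\ge0$.
Put $z:=r(1-\cos\phi)$ and $J(r):=\int_{-\pi}^{\pi}e^{-r(1-\cos\phi)}\dd\phi$.
For $|\phi|\le\pi$,
\[
\tfrac14(1-\cos\phi)\ge\frac{\phi^2}{2\pi^2}\ge1-\cos(\phi/\pi),
\]
so $J(r/4)\le\pi J(r)$.
Since $z^2\le e^{3z/4}$ for $z\ge0$, the variance of $z$ is at most $\int e^{3z/4}\dd\nu_r=J(r/4)/J(r)\le\pi$.
\end{proof}

\begin{lemma}\label{lemma_diagonal}
For every smooth even $f$ and all $i<j$,
\[
\|L_{ij}f\|^2\ge4\|R_{ij}f\|^2\qquad\text{and}\qquad\|E-\Pi_{ij}E\|^2\le4.
\]
\end{lemma}

\begin{proof}
The rotation $G_{ij}(\pi)$ changes the signs of two columns, so $t\mapsto f(QG_{ij}(t))$ has period $\pi$.
It is therefore a $2\pi$-periodic function of $\phi=2t-\phi_0$.
By \eqref{eq_circle}, we can choose $\phi_0$ so that $E=\mathrm{const}+r\cos\phi$ on this circle.
Then $\phi$ has conditional law $\nu_r$, and $R_{ij}=2\partial_\phi$ and $L_{ij}=4A_r$.
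Apply Lemma \ref{lemma_circle} on each circle and average.
\end{proof}

\subsection{Bounding the cross terms}

In this subsection, the weights only need to be distinct, and $f$ is any smooth function.
For an ordered pair of distinct indices $\alpha$, write $u_\alpha:=R_\alpha f$.

\begin{lemma}\label{lemma_cross}
For any two such pairs $\alpha$ and $\alpha'$,
\begin{equation}\label{eq_cross}
\langle L_\alpha f,L_{\alpha'}f\rangle
=\E\big[(R_{\alpha'}u_\alpha)(R_\alpha u_{\alpha'})-u_\alpha[R_\alpha,R_{\alpha'}]u_{\alpha'}-(R_\alpha R_{\alpha'}E)u_\alpha u_{\alpha'}\big].
\end{equation}
If $\alpha$ and $\alpha'$ are disjoint, this quantity is nonnegative.
\end{lemma}

\begin{proof}
By \eqref{eq_parts}, the left-hand side equals $-\langle u_\alpha,R_\alpha D_{\alpha'}u_{\alpha'}\rangle$.
Now use
\[
R_\alpha D_{\alpha'}=D_{\alpha'}R_\alpha+[R_\alpha,R_{\alpha'}]+(R_\alpha R_{\alpha'}E)
\]
and apply \eqref{eq_parts} to the first term.
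For disjoint pairs, the rotations commute and $R_\alpha R_{\alpha'}E=0$ by \eqref{eq_gradient}.
Then \eqref{eq_cross} equals $\|R_\alpha R_{\alpha'}f\|^2$.
\end{proof}

Fix distinct indices $i,j,k$, and label the pairs $(j,k)$, $(k,i)$, $(i,j)$ by $1$, $2$, $3$.
Put $a_1:=\lambda_{jk}$, $a_2:=\lambda_{ki}$ and $a_3:=\lambda_{ij}$, so that $a_1+a_2+a_3=0$.
The symbol $\sum_{\mathrm{cyc}}$ denotes a sum over the three cyclic shifts of the labels.

\begin{lemma}[Three-rotation identity]\label{lemma_triple}
For every real symmetric $M$,
\[
\sum_{\mathrm{cyc}}a_3^2\,\langle L_1f,L_2f\rangle
=\sum_{\mathrm{cyc}}\Big(\|a_1R_1u_2+a_2R_2u_1\|^2+a_1a_2\|u_3\|^2\Big).
\]
\end{lemma}

\begin{proof}
Evaluating on $q_i,q_j,q_k$ shows that $[R_1,R_2]=R_3$.
Also $R_1X_{ki}=-X_{ij}$, so \eqref{eq_gradient} gives
\[
R_1R_2E=-2a_2X_{ij}=-\frac{a_2}{a_3}R_3E.
\]
By \eqref{eq_parts}, the last term of \eqref{eq_cross} becomes
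\[
-\E[(R_1R_2E)u_1u_2]=\frac{a_2}{a_3}\E[(R_3E)u_1u_2]=-\frac{a_2}{a_3}\E[u_1R_3u_2+u_2R_3u_1].
\]
Substitute this into \eqref{eq_cross}, multiply by $a_3^2$, and use $a_2+a_3=-a_1$.
This gives the first of the following identities, and the other two are its cyclic shifts:
\begin{align*}
a_3^2\langle L_1f,L_2f\rangle&=\E\big[a_3^2(R_2u_1)(R_1u_2)+a_1a_3\,u_1R_3u_2-a_2a_3\,u_2R_3u_1\big],\\
a_1^2\langle L_2f,L_3f\rangle&=\E\big[a_1^2(R_3u_2)(R_2u_3)+a_2a_1\,u_2R_1u_3-a_3a_1\,u_3R_1u_2\big],\\
a_2^2\langle L_3f,L_1f\rangle&=\E\big[a_2^2(R_1u_3)(R_3u_1)+a_3a_2\,u_3R_2u_1-a_1a_2\,u_1R_2u_3\big].
\end{align*}
Put $x:=R_1u_2$ and $y:=R_2u_1$, so that $x-y=[R_1,R_2]f=u_3$.
The first term of the first line, the third term of the second line and the second term of the third line add up to
\begin{align*}
a_3^2xy-a_1a_3(x-y)x+a_2a_3(x-y)y&=(a_1+a_2)(a_1x^2+a_2y^2)\\
&=(a_1x+a_2y)^2+a_1a_2u_3^2.
\end{align*}
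The other six terms form the two cyclic shifts of this group.
\end{proof}

\begin{lemma}\label{lemma_Bochner}
The operator $\cL:=\sum_{i<j}\lambda_{ij}^{-2}L_{ij}$ satisfies \eqref{eq_Bochner}.
\end{lemma}

\begin{proof}
Expand $\|\cL f\|^2$.
The diagonal terms give $\sum_{i<j}\lambda_{ij}^{-4}\|L_{ij}f\|^2$.
Disjoint pairs contribute a nonnegative amount, by Lemma \ref{lemma_cross}.
Two different pairs with a common index lie in exactly one triple.
By Lemma \ref{lemma_triple}, the cross terms of that triple total
\[
\frac{2}{(a_1a_2a_3)^2}\sum_{\mathrm{cyc}}a_3^2\langle L_1f,L_2f\rangle\ \ge\ 2\sum_{\mathrm{cyc}}\frac{\|u_3\|^2}{a_1a_2a_3^2}.
\]
Here $a_1a_2=-\lambda_{ik}\lambda_{jk}$.
After summing over all triples, the coefficient of $\|R_{ij}f\|^2$ is therefore
\begin{equation}\label{eq_coefficient}
-\frac{2}{\lambda_{ij}^2}\sum_{k\ne i,j}\frac1{\lambda_{ik}\lambda_{jk}}.
\end{equation}
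On the other hand,
\[
\kappa_{ij}=\lambda_{ij}\Big(\frac2{\lambda_{ij}}+\sum_{k\ne i,j}\Big(\frac1{\lambda_{ik}}-\frac1{\lambda_{jk}}\Big)\Big)
=2-\lambda_{ij}^2\sum_{k\ne i,j}\frac1{\lambda_{ik}\lambda_{jk}}.
\]
So \eqref{eq_coefficient} equals $\lambda_{ij}^{-4}(2\kappa_{ij}-4)$.
\end{proof}

\subsection{Bounding the variance}

\begin{proof}[Proof of Theorem \ref{thm_Poincare}]
We may assume that $\E h=0$.
A sign change of one column preserves $\pi_M$ and exchanges the two components of $\Op$.
Hence $h$ has mean zero on each component.
The operator $\cL$ is elliptic and symmetric in $L^2(\pi_M)$, and each component is a compact connected manifold.
So there is a smooth $f$ with $\cL f=h$.
Since $\cL$ commutes with sign changes, averaging over them makes $f$ even.

By Lemma \ref{lemma_diagonal}, the bracket in \eqref{eq_Bochner} is at least $2\kappa_{ij}\|R_{ij}f\|^2$.
It is also at least $\|L_{ij}f\|^2/w_{ij}$.
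This is immediate if $\kappa_{ij}\ge2$.
If $\kappa_{ij}<2$, it follows from
\[
\|L_{ij}f\|^2-(4-2\kappa_{ij})\|R_{ij}f\|^2\ge\frac{\kappa_{ij}}2\|L_{ij}f\|^2.
\]
Lemma \ref{lemma_Bochner} now gives
\begin{equation}\label{eq_two}
\sum_{i<j}\frac{2\kappa_{ij}}{\lambda_{ij}^4}\|R_{ij}f\|^2\le\|h\|^2,\qquad
\sum_{i<j}\frac{\|L_{ij}f\|^2}{w_{ij}\lambda_{ij}^4}\le\|h\|^2.
\end{equation}
By \eqref{eq_parts}, and because $\Pi_{ij}L_{ij}f=0$,
\[
\|h\|^2=\langle h,\cL f\rangle=-\sum_{i<j}\lambda_{ij}^{-2}\langle R_{ij}h,R_{ij}f\rangle
=\sum_{i<j}\lambda_{ij}^{-2}\langle h-\Pi_{ij}h,L_{ij}f\rangle.
\]
Apply the Cauchy--Schwarz inequality to each of the two sums and use \eqref{eq_two}.
This proves \eqref{eq_Poincare} and \eqref{eq_tensor}.

For the equality case, let $M=0$.
Let $Y:=Q^\top CQ$ for a symmetric matrix $C$ that is not a multiple of the identity, and take $h:=\sum_iv_iY_{ii}$.
This function is not constant, and $R_{ij}^2h=-2(v_i-v_j)(Y_{ii}-Y_{jj})$.
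Hence
\[
\sum_{i<j}\frac{R_{ij}^2h}{2\kappa_{ij}}=-\sum_{i<j}\frac{Y_{ii}-Y_{jj}}{\lambda_{ij}}=-h.
\]
Integrating this identity shows that $\E h=0$, and integrating it against $h$ gives equality in \eqref{eq_Poincare}.
\end{proof}

\subsection{Bounding the number of steps}

\begin{lemma}\label{lemma_contraction}
Let $P:=\sum_{i<j}(w_{ij}/W)\Pi_{ij}$.
Suppose that the walk starts from a law with an even density $\rho\in L^2(\pi_M)$ with respect to $\pi_M$.
Then its density after $T$ steps is $P^T\rho$, and
\[
\|P^T\rho-1\|\le e^{-T/W}\|\rho-1\|.
\]
\end{lemma}

\begin{proof}
The operator $P$ is an average of orthogonal projections, so it is self-adjoint and positive semidefinite.
It preserves the space of even functions of mean zero.
Inequality \eqref{eq_tensor} extends to this space by approximation, and it reads $\langle h,(I-P)h\rangle\ge\|h\|^2/W$.
So the norm of $P$ on this space is at most $1-1/W$.
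\end{proof}

Let $\psi(s):=\log\int e^{sE}\dd\mu$, and let $\Lambda_0:=\operatorname{diag}(\lambda)-\frac12(\lambda_1+\lambda_p)I$.
Up to a constant, $E=\tr(X\Lambda_0)$.
Since $\|\Lambda_0\|_2=\lambda_{1p}/2$,
\begin{equation}\label{eq_osc}
\max E-\min E\le\lambda_{1p}\|M\|_*\le B.
\end{equation}

\begin{lemma}\label{lemma_schedule}
Let $1\le l\le K$ and $\tau:=s_l-s_{l-1}$. For both $s=s_{l-1}$ and $s=s_l$,
\[
\psi(s+\tau)+\psi(s-\tau)-2\psi(s)\le1.
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $\tau^2$ times the maximum of $\psi''$ on $[s-\tau,s+\tau]$.
The number $\psi''(t)$ is the variance of $E$ under $\pi_{tM}$.
For $l=1$ we have $\tau=1/B$, and $\psi''\le B^2/4$ by \eqref{eq_osc}.

Let $l\ge2$.
For $t>0$, apply \eqref{eq_tensor} and Lemma \ref{lemma_diagonal} to the matrix $tM$ and its score $tE$.
This gives $t^2\psi''(t)\le4W$.
Moreover $\tau\le\gamma s_{l-1}$, and $t\ge\frac34s_{l-1}$ on the interval in question.
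So the left-hand side is at most $\frac{16}9\cdot4W\gamma^2=\frac49$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The density $\rho$ of $\pi_{s_{l-1}M}$ with respect to $\pi_{s_lM}$ is even.
By Lemma \ref{lemma_schedule},
\[
\int\rho^2\dd\pi_{s_lM}=\exp\big(\psi(s_l)+\psi(2s_{l-1}-s_l)-2\psi(s_{l-1})\big)\le e.
\]
Suppose that phase $l$ started exactly from $\pi_{s_{l-1}M}$.
By Lemmas \ref{lemma_cost} and \ref{lemma_contraction}, it would end within total variation distance $\frac12\sqrt{e-1}\,e^{-T/W}\le\delta/K$ of $\pi_{s_lM}$.
Markov kernels do not increase total variation distance, so the errors of the $K$ phases add up to at most $\delta$.

By \eqref{eq_parameters}, the number of steps is $KT=O(W^{3/2}\log^2(WB/\delta))$.
Each step costs $O(p)$ operations, and the preprocessing is dominated because $W\ge\binom p2$.
The bound for equally spaced weights follows from Lemma \ref{lemma_central}.
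\end{proof}

\appendix

\section{Proofs of the corollaries}\label{app_corollaries}

\begin{proof}[Proof of Corollary \ref{cor_integral}]
Let $F_l:=e^{(s_l-s_{l-1})E}$.
Under $\pi_{s_{l-1}M}$, its mean is $e^{\psi(s_l)-\psi(s_{l-1})}$, and the product of these $K$ means is $Z$.
By Lemma \ref{lemma_schedule} with $s=s_l$, its second moment is at most $e$ times its squared mean.

Estimate each mean by an average of $N:=\lceil20K/\eps^2\rceil$ independent samples, and let $\hat Z$ be the product of the averages.
With exact samples, $\hat Z/Z$ has mean $1$ and variance at most $(1+2/N)^K-1\le\eps^2/8$.
Chebyshev's inequality bounds the probability of failure by $1/8$.
Now produce each sample by an independent run of Algorithm \ref{alg_Givens} on $s_{l-1}M$, with $\delta=1/(8KN)$.
This adds at most $1/8$ to the probability of failure.
There are $KN=O(W\eps^{-2}\log^2B)$ runs, which gives the stated bound.
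\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_infinity}]
Put $r:=\eps/(4B)$ and $C:=(2\sqrt p/r)^{p^2}$.
Start from the Haar measure and run the walk for $\pi_M$, without annealing, for
\[
T:=\big\lceil W\big(2B+\log C+\log(8/\eps)\big)\big\rceil
\]
steps. Call the result $Q$.
Independently, draw $G$ uniformly from the Frobenius ball of radius $r$ in $\R^{p\times p}$.
Let $U$ be the orthogonal polar factor of $I+G$, and return $QU$.
The cost is as stated, by Lemma \ref{lemma_cost}.

The law of $I+G$ is at most $C$ times the uniform law on the Frobenius ball of radius $2\sqrt p$ about $0$.
Under the latter law, the polar factor is Haar distributed.
So $U$ has a density $\eta\le C$ with respect to $\mu$.
Since $U$ is the orthogonal matrix nearest to $I+G$, we have $\|U-I\|_F\le2r$.
Therefore, for every $Q$,
\[
|E(QU)-E(Q)|=|\tr\big(X(U\Lambda_0U^\top-\Lambda_0)\big)|\le B\|U-I\|_2\le\eps/2.
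\]

Let $g:=e^E/Z$, and let $g_T$ be the density of $Q$ with respect to $\mu$.
The output has density $g_T*\eta$, where $*$ is convolution on $\Op$.
The last display shows that $e^{-\eps/2}g\le g*\eta\le e^{\eps/2}g$.
By \eqref{eq_osc} we have $g\ge e^{-B}$.
Lemma \ref{lemma_contraction} with $\rho=1/g$ then gives, at every point,
\[
|g_T*\eta-g*\eta|\le C\|g_T-g\|_{L^1(\mu)}\le Ce^{B-T/W}\le\frac\eps8e^{-B}\le\frac\eps8g.
\]
Thus $(g_T*\eta)/g$ lies in $[e^{-\eps/2}-\eps/8,\ e^{\eps/2}+\eps/8]$, which is contained in $[e^{-\eps},e^{\eps}]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_DP}]
Put $a:=\eps/(4p)$ and $\lambda_i:=a(p-i)$.
Apply Corollary \ref{cor_infinity} with error $\eps/4$ and $B:=\max(2,\eps n/4)$.
This $B$ is valid because $\|M\|_*\le n$.
The bound on the cost follows from $W\le2p^2$.

\emph{Privacy.}
Each data point contributes a number in $[0,\eps/4]$ to $E(Q)$.
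Replacing one point therefore moves $\pi_M$ by at most $\eps/2$ in $\mathrm d_\infty$.
The two sampling errors add $\eps/4$ each.

\emph{Utility.}
The loss $\sum_{i\le k}(\sigma_i-X_{ii})$ is nonnegative.
So, up to a factor $e^{\eps/4}$, it suffices to bound its mean under $\pi_M$.
Let $S$ be the projection onto $k$ top eigenvectors of $M$, and put $Y:=Q^\top SQ$.
Then $\tr(XY)=\sum_{i\le k}\sigma_i$, and the numbers $Y_{ii}\in[0,1]$ sum to $k$.
Since $R_{ij}Y_{ij}=Y_{jj}-Y_{ii}$, equations \eqref{eq_gradient} and \eqref{eq_parts} give
$2\E[X_{ij}Y_{ij}]=\E[Y_{ii}-Y_{jj}]/\lambda_{ij}$.
Summing over $i<j$, we get
\[
\sum_{i\le k}\sigma_i=\E\sum_{i=1}^pY_{ii}(X_{ii}+v_i).
\]
Here $\sum_iY_{ii}v_i\le kv_1\le k(1+\log p)/a$.
Put $\xi:=\max_{i\le j}(X_{jj}-X_{ii})\ge0$.
Because $\sum_{j>k}Y_{jj}=\sum_{i\le k}(1-Y_{ii})\le k$,
\[
\sum_{i=1}^pY_{ii}X_{ii}\le\sum_{i\le k}X_{ii}+k\xi.
\]
Exchanging columns $i<j$ preserves $\mu$ and adds $\lambda_{ij}(X_{jj}-X_{ii})$ to $E$.
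Hence $\E e^{\lambda_{ij}(X_{jj}-X_{ii})}=1$.
As $\lambda_{ij}\ge a$, Jensen's inequality gives $\E e^{a(X_{jj}-X_{ii})}\le1$.
It follows that $\E e^{a\xi}\le p^2$, and so $\E\xi\le2(\log p)/a$.
The mean loss under $\pi_M$ is thus at most $k(1+3\log p)/a=4pk(1+3\log p)/\eps$.
\end{proof}

\section{Proofs of Lemma \ref{lemma_central} and Proposition \ref{prop_GT}}\label{app_extension}

\begin{proof}[Proof of Lemma \ref{lemma_central}]
The map $\lambda\mapsto v$ is continuous and homogeneous of degree $-1$, so the central weights form an open cone.

For the first part we may take $\lambda_i=-i$.
Then $v_i-v_{i+1}=\frac1i+\frac1{p-i}\ge\frac4p$, which gives the bound on $\kappa_{ij}$.
Hence
\[
W\le\binom p2+\sum_{m=1}^{p-1}(p-m)\frac{p}{2m^2}\le2p^2.
\]

For the second part, use the gaps $g_k:=\lambda_k-\lambda_{k+1}>0$ as coordinates.
Then $c^\top\lambda=\sum_{k<p}(c_1+\dots+c_k)g_k$, and all these coefficients are positive.
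So $c^\top\lambda+\varphi(\lambda)$ is strictly convex in the gaps, and it tends to infinity when a gap tends to $0$ or to infinity.
Its unique minimizer is characterized by $v=c$.
Since $\sum_iv_i=0$ always holds, every central vector arises in this way.

For the third part, a critical point satisfies $v_i=V'(\lambda_i)$, and $V'$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_GT}]
It suffices to treat one summand of $\Phi$.
Let $x\in\R^{k+1}$ and $y\in\R^k$ interlace strictly.
Let $C$ be the square matrix with entries $C_{i0}=1$ and $C_{ij}=1/(x_i-y_j)$ for $1\le j\le k$.
By Cauchy's determinant formula, the summand equals $\log|\det C|$.

By interlacing, the partial fraction expansion
\[
\frac{\prod_j(z-y_j)}{\prod_i(z-x_i)}=\sum_i\frac{c_i}{z-x_i}
\]
has positive coefficients $c_i$.
Setting $z=y_j$ gives $\sum_ic_iC_{ij}=0$ for $j\ge1$.
For distinct $j,l\ge1$ we have $C_{ij}C_{il}=(C_{ij}-C_{il})/(y_j-y_l)$, so also $\sum_ic_iC_{ij}C_{il}=0$.
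Thus the columns of $C$ are orthogonal with respect to the weights $c_i$.
In other words, $U:=D_1CD_2$ is an orthogonal matrix for suitable positive diagonal matrices $D_1,D_2$.

Move $(x,y)$ along a line with velocity $(\dot x,\dot y)$.
Put $N_{i0}:=0$ and $N_{ij}:=(\dot x_i-\dot y_j)/(x_i-y_j)$.
With $\circ$ denoting the entrywise product, $\dot C=-C\circ N$ and $\ddot C=2C\circ N\circ N$.
Therefore
\begin{align*}
\frac{\mathrm d^2}{\mathrm dt^2}\log|\det C|
&=\tr(C^{-1}\ddot C)-\tr\big((C^{-1}\dot C)^2\big)\\
&=2\|U\circ N\|_F^2-\tr\big((U^\top(U\circ N))^2\big)\ \ge\ \|U\circ N\|_F^2\ \ge\ 0,
\end{align*}
where we used $\tr(A^2)\le\|A\|_F^2$.
The statements about the densities follow because $E$ is affine on the polytope.
\end{proof}

\end{document}
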